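# A threshold for the persistence of class labels under gradual fractional drift

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Unclassified observations, prior odds, label switching, gradual domain adaptation, long memory, Toeplitz determinants.

*AMS 2020 subject classifications:* 62H30, 62F15, 62M10, 60G22.

## ABSTRACT

Two equally likely normal classes with means $\pm\mu_t\in\mathbb R^d$ drift over time. One observation arrives in each period, and only the observation from period $s$ is classified. The coordinates of $\mu_t$ have independent Gaussian priors, fractionally integrated of orders $\alpha_1,\dots,\alpha_d\in(\frac12,\frac32)$ and smoothed by an autoregression with coefficient $\rho$. If $\sum\alpha_j^2<2$, the Bayes risk in period $T$ tends to $\frac12$ as $T\to\infty$, even with unlimited unclassified data. If $\sum\alpha_j^2>2$ and $\rho$ is close enough to 1, the supremum of the Bayes risk over all later periods is $s^{-\beta+o(1)}$, with an explicit $\beta>0$. The second case includes priors under which the expected number of near-collisions of the classes is infinite.

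## RÉSUMÉ

Deux classes normales équiprobables ont des moyennes opposées dont les coordonnées suivent des lois a priori gaussiennes indépendantes, intégrées d'ordres $\alpha_j\in(\frac12,\frac32)$. Seule l'observation de la période $s$ est classifiée. Si $\sum\alpha_j^2<2$, le risque de Bayes tend vers $\frac12$ avec le temps. Si $\sum\alpha_j^2>2$ et si la dérive est suffisamment lissée, sa borne supérieure sur les périodes ultérieures vaut $s^{-\beta+o(1)}$, où $\beta>0$ est explicite.

## 1. INTRODUCTION

Consider a two-group classification problem in which classified data are collected once, while unclassified data continue to arrive from populations that change over time. The unclassified data locate the two groups but do not name them. When the populations are fixed, a few classified observations settle the names (Castelli and Cover 1995). When the populations move, the prior distribution must carry the names forward. Cooley and MacEachern (1999) show that, for regular mixtures with equal weights and continuous prior densities, the posterior odds of the labellings converge to their prior odds as the unclassified sample grows. They apply this to transfer labels from male to female crabs under a Gaussian prior for the shift in means. Kunkel and Peruggia (2020) use the same limit to study anchored mixtures.

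We ask whether such a transfer can be repeated indefinitely. The question is studied in machine learning as gradual domain adaptation. The general error bounds for self-training grow with the number of steps (Kumar *et al.* 2020; Wang *et al.* 2022). For two normal classes, Kumar *et al.* (2020) remove this growth given infinite unclassified samples, and Saberi *et al.* (2024) do so with samples whose size grows logarithmically in the horizon. Both are worst-case results, and both assume that the means always remain separated by a multiple of the step size. Gaussian process priors for moving groups, as used in data association (Lázaro-Gredilla *et al.* 2012), guarantee no such separation.

In this paper, we study the Bayes risk under fractionally integrated Gaussian priors, with no separation assumption and one observation per period. One might expect the labels to be lost when near-collisions of the classes keep recurring. That criterion turns out to be wrong. For sufficiently gradual drift, the dividing line is $\sum\alpha_j^2=2$, where the $\alpha_j\in(\frac12,\frac32)$ are the orders of integration. Above it we also find the exact exponent of the risk.

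Section 2 gives the model and results. Section 3 compares some choices of prior, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2. NOTATION AND THEORETICAL RESULTS

For $t=1,2,\dots$, let
$$Y_t=Z_t\mu_t+\sigma\xi_t\in\mathbb R^d .$$
The labels $Z_t$ are independent and uniform on $\{-1,1\}$, the $\xi_t$ are independent standard normal vectors, and $\sigma\ge0$ is known. The sequences $Z$, $\xi$ and $\mu$ are independent. Under the prior, $\mu_t=0$ for $t\le0$ and
$$(1-\mathsf B)^{\alpha_j}(1-\rho \mathsf B)\,\mu_{tj}=(1-\rho)W_{tj},\qquad t\ge1,\quad j=1,\dots,d. \tag{1}$$
Here $\mathsf B$ is the backshift operator, the $W_{tj}$ are independent standard normal variables, $\frac12<\alpha_j<\frac32$, and $0\le\rho<1$. This is the fractional model of Granger and Joyeux (1980) and Hosking (1981). Taking $\alpha_j=1$ and $\rho=0$ gives a random walk. Increasing $\rho$ makes the drift more gradual without changing its long-run scale. All probabilities include averaging over the prior.

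For $T>s\ge1$, we consider two Bayes risks for guessing $Z_T$ under 0-1 loss:

- $e(s,T)$ is the risk given $Y_1,\dots,Y_T$ and the single label $Z_s$.
- $e^*(s,T)$ is the risk given $Z_1,\dots,Z_s$ and the noise-free values $Z_t\mu_t$ for all $t\ge1$.

The second experiment reveals $\mu_t$ for $t\le s$ and the unordered pair $\{\mu_t,-\mu_t\}$ for every $t$. The $Y_t$, and any number of further unclassified observations, can be simulated from it. Hence $e^*\le e\le\frac12$.

Define
$$\kappa=\tfrac12\sum_{j=1}^d\alpha_j^2,\qquad \gamma=\sum_{j=1}^d(\alpha_j-\tfrac12),\qquad\text{so that}\qquad \kappa=\gamma+\tfrac12\sum_{j=1}^d(\alpha_j-1)^2. \tag{2}$$
The probability that $|\mu_t|\le1$ is of order $t^{-\gamma}$. The expected number of such near-collisions is therefore finite exactly when $\gamma>1$.

**RESULT 1.** *Assume the prior (1), with $\sum\alpha_j^2<2$. For every $\rho$, $\sigma$ and $s$,*
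$$\lim_{T\to\infty}e^*(s,T)=\lim_{T\to\infty}e(s,T)=\tfrac12 .$$

**RESULT 2.** *Assume the prior (1), with $\sum\alpha_j^2>2$, and put $\beta=\min(\kappa-1,\gamma)$. There is $\rho_0<1$, depending on the $\alpha_j$ and $\sigma$, such that for every fixed $\rho\in[\rho_0,1)$,*
$$\sup_{T>s}e(s,T)=s^{-\beta+o(1)}\qquad(s\to\infty).$$
*The same holds for $e^*$. If $\gamma>1$, one may take $\rho_0=0$.*

The failure in Result 1 concerns the labelling alone. The classes are typically far apart at time $T$, and $e(T-1,T)=O(T^{-\gamma})$ by (4), Lemma 1 and (A.6) below. In Result 2, one label and one noisy observation per period attain the same exponent as $s$ labels and unlimited unclassified data.

The exponent $\kappa$ comes from prior odds. Let $\iota_\tau$ reverse the sign of a sequence after time $\tau$. Unclassified data cannot distinguish $\mu$ from $\iota_\tau\mu$. If $R_\tau(\mu)$ denotes the prior odds of $\iota_\tau\mu$ to $\mu$, then (A.9) below shows that
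$$\mathcal E\,R_\tau^{1/2}\asymp\tau^{-\kappa}. \tag{3}$$
The threshold is the point at which these quantities become summable. Two difficulties separate (3) from a proof: the $R_\tau$ are strongly dependent, and a competing labelling may contain any number of reversals.

For Result 1 we use a truncated second moment, in the manner of Berestycki (2017), based on an exact regeneration identity. For Result 2 we compare the truth with a posterior draw, a device also used in reconstruction problems by Garban and Sepúlveda (2024).

Put $X_t=Z_tY_t$. This is the Gaussian process $\mu_t$ plus independent white noise of variance $\sigma^2$. Call a random sign sequence $(\epsilon_t)_{t\le T}$, possibly dependent on $X$, a *relabelling* if $(\epsilon_tX_t)_{t\le T}$ has the same law as $(X_t)_{t\le T}$.

Draw $Z'$ from the posterior given $Y_1,\dots,Y_T,Z_s$, conditionally independently of $Z$. Since $(Y,Z')$ and $(Y,Z)$ have the same law, $\epsilon_t=Z_tZ_t'$ is a relabelling, and $\epsilon_s=1$. The inequality $\min(p,1-p)\le2p(1-p)$ gives
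$$e(s,T)\le P(\epsilon_s\ne\epsilon_T). \tag{4}$$

For finite sets of times, let $I(U;V\mid S)$ be the conditional mutual information between $X_U$ and $X_V$ given $X_S$.

**LEMMA 1.** *For every relabelling and all disjoint $U,V\subset\{1,\dots,T\}$,*
$$P(\epsilon=1\text{ on }U,\ \epsilon=-1\text{ on }V)\le e^{-I(U;V)} .$$

**LEMMA 2.** *There are a constant $C$ and numbers $A_1,A_2,\dots$, depending only on the $\alpha_j$ and $\sigma$, with the following property. Let $n\ge1$, $r\ge A_n/(1-\rho)$ and $x\ge3nr$ be integers, and put*
$$U=\{x-(n-1)r,\dots,x-r,x\},\qquad V=\{x+r,\dots,x+nr\}.$$
*For every finite $S$ disjoint from $(x-3nr,x+3nr)$,*
$$I(U;V\mid S)\ge\kappa\log n-C .$$

Logarithmic growth of the information between the past and future of a fractional process is known (see Li 2006). What we need is uniformity in $S$, which allows the information from many reversals to be added.

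We organize the reversals by a multiscale argument modelled on those for the inverse-square Ising chain (Fröhlich and Spencer 1982; Duminil-Copin *et al.* 2024). Our condition on $\rho$ plays the part of a strong short-range coupling in that theory (Imbrie and Newman 1988).

## 3. EXAMPLES OF PRIOR CHOICE

Suppose first that all the $\alpha_j$ equal $\alpha$. Table 1 compares the threshold for the labels with the value suggested by counting near-collisions. They agree only for $d=2$, at the random walk. For $d\ge8$, every $\alpha$ in our range is above the threshold.

TABLE 1: Critical orders of integration.

| $d$ | 1 | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| Labels: $\sqrt{2/d}$ | 1.414 | 1 | 0.816 | 0.707 | 0.577 | 0.5 |
| Near-collisions: $\frac12+\frac1d$ | 1.5 | 1 | 0.833 | 0.75 | 0.667 | 0.625 |

Take $\alpha=0.6$. With five predictors, the labels are lost however gradual the drift and however large the unclassified samples. With six, they persist under sufficiently gradual drift. A finite expected number of near-collisions would require eleven.

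Next take $d=2$ and compare the orders $(0.975,0.975)$ and $(1.4,0.55)$. Both have $\gamma=0.95$, so near-collisions occur with probabilities of the same order. The first has $\kappa\approx0.95$ and loses the labels. The second has $\kappa\approx1.13$ and, for $\rho$ near 1, keeps them.

The last term in (2) explains the difference. When $\alpha_j\neq1$, increments on opposite sides of a collision are correlated at every time scale, and exchanging the labels reverses these correlations. Evidence against a false exchange therefore continues to accumulate after the classes have separated. Eliciting only how far apart the classes are likely to be leaves this feature of the prior undetermined.

## 4. CONCLUSION

Within the family (1), sufficiently gradual drift allows a label to be carried forward indefinitely when $\sum\alpha_j^2>2$. No amount of unclassified data does so when $\sum\alpha_j^2<2$.

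We have not treated the boundary $\sum\alpha_j^2=2$. When $\gamma\le1<\kappa$, we do not know whether the restriction $\rho\ge\rho_0$ is needed. The results concern two classes and a correctly specified prior, and they do not address efficient computation of the Bayes rule.

## APPENDIX

Mutual information is additive over the independent coordinates, so many calculations are made for one coordinate. For it, write $\alpha$ for the order, $H=\alpha-\frac12$ and $\ell=1/(1-\rho)$. Put
$$b(z)=\ell(1-z)^\alpha(1-\rho z)=\sum_{k\ge0}b_kz^k,\qquad 1/b(z)=\sum_{k\ge0}c_kz^k .$$
Then $W=b*\mu$ and $\mu=c*W$. Let $q_k$ be the Fourier coefficients of
$$\varphi(\lambda)=|b(e^{i\lambda})|^2=|2\sin(\lambda/2)|^{2\alpha}\{1+4\rho\ell^2\sin^2(\lambda/2)\}.$$
Hats denote Fourier transforms. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the $\alpha_j$ and $\sigma$.

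We use the following case of the Fisher–Hartwig formula (Deift *et al.* 2012, Theorem 1.1).

**(FH)** *Let $a>-\frac12$, and let $v$ be a real function on the circle whose Fourier coefficients satisfy $\sum|k|^p|v_k|<\infty$ for some $p>1$. The $n\times n$ Toeplitz determinant with symbol $|1-e^{i\lambda}|^{2a}e^{v(\lambda)}$ has logarithm $nv_0+a^2\log(n+1)+O(1)$.*

For disjoint sets, the chain rule for information gives
$$I(U\cup U';V\cup V')\ge I(U;V)+I(U;V'\mid V)+I(U';V'\mid U\cup V). \tag{A.1}$$

**LEMMA 3.** *Consider one coordinate. Let $a,h$ be finitely supported sequences on the positive integers, with $h=0$ on the finite set $S$. Then*
$$\operatorname{Var}(a\cdot X\mid X_S)\ge2a\cdot h-\frac1{2\pi}\int_{-\pi}^{\pi}|\hat h|^2\varphi, \tag{A.2}$$
$$\operatorname{Var}(a\cdot X)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat a|^2}{\varphi}+\sigma^2|a|^2\qquad\text{if }\textstyle\sum a_t=0. \tag{A.3}$$
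*Consequently:*

(i) $\operatorname{Var}(X_t\mid X_S)\ge cr^{2H}$ *if $\ell\le r\le t$ and $S$ misses $(t-r,t+r)$.*

(ii) $\operatorname{Var}(X_{t+r}-X_t)\le Cr^{2H}$ *for $r\ge1$.*

(iii) $\operatorname{Var}(X_t-2X_{t+r}+X_{t+2r})\le C(r^{2H+2}\ell^{-2}+1)$ *if $\rho\ge\frac12$.*

*Proof.* The variable $\zeta=\sum_u(b*h)_uW_u$ has variance $(2\pi)^{-1}\int|\hat h|^2\varphi$, and $\operatorname{Cov}(\zeta,X_t)=h_t$. It is thus independent of $X_S$. Expanding $\operatorname{Var}(a\cdot X-\zeta\mid X_S)\ge0$ gives (A.2).

Next, $\operatorname{Var}(a\cdot\mu)=\sum_{u\ge1}(\sum_ta_tc_{t-u})^2$. Extend the sum to all integers $u$ and apply Parseval's identity to get (A.3). This is legitimate because $\sum a_t=0$ and $(1-z)/b(z)$ has square-summable coefficients. The bounds $\varphi\ge c|\lambda|^{2\alpha}$ and, for $\rho\ge\frac12$, $\varphi\ge c\ell^2|\lambda|^{2\alpha+2}$ now give (ii) and (iii).

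Let $g$ be smooth with compact support, and put $h_u=g\{(u-t)/r\}$. By Poisson summation, $|\hat h(\lambda)|=r|\hat g(r\lambda)|+O(r^{-m})$ on $[-\pi,\pi]$ for every $m$. Since $\varphi\le|\lambda|^{2\alpha}(1+\ell^2\lambda^2)$, for $r\ge\ell$ we have
$$r^{2H}\int_{-\pi}^{\pi}|\hat h|^2\varphi\le\int_{\mathbb R}|\hat g(\omega)|^2|\omega|^{2\alpha}\Big(1+\frac{\ell^2\omega^2}{r^2}\Big)d\omega+O(r^{-1}), \tag{A.4}$$
uniformly in $\rho$. Take $g$ supported in $(-1,1)$ with $g(0)=1$. Optimizing (A.2) over multiples of $h$ gives (i). $\square$

Summing over coordinates, (i) and (ii) show that
$$I(\{t\};\{t'\}\mid S)\ge\gamma\log\frac{r}{|t-t'|}-C \tag{A.5}$$
for $t'\ne t$ under the conditions of (i). In particular,
$$I(\{t\};\{t'\})\ge\gamma\log\frac{t}{t'-t}-C,\qquad \ell\le t<t'. \tag{A.6}$$

*Proof of Lemma 1.* Let $p$ be the density of $X_{U\cup V}$, with covariance $\Sigma$, and let $J$ reverse the signs on $V$. Consider the sub-probability law of $X_{U\cup V}$ on the stated event. Both it and its image under $J$ are dominated by $p$. Its mass is therefore at most
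$$\int\sqrt{p\cdot(p\circ J)}=\left[\frac{\det\Sigma}{\det\{(\Sigma+J\Sigma J)/2\}}\right]^{1/2}=\left[\frac{\det\Sigma}{\det\Sigma_U\det\Sigma_V}\right]^{1/2}=e^{-I(U;V)} .\qquad\square$$

*Proof of Lemma 2.* It suffices to obtain $\frac12\alpha^2\log n-C$ for one coordinate. Put $R=nr$. The map $t\mapsto(t-x)/R$ sends $U$ and $V$ to sets $P_U,P_V\subset[-1,1]$, whose union $F$ consists of $2n$ points spaced by $1/n$.

*Step 1: fractional Brownian increments.* Let $B$ be fractional Brownian motion, normalized so that $\operatorname{Var}(a\cdot B)=(2\pi)^{-1}\int|\hat a|^2|\omega|^{-2\alpha}d\omega$ when $\sum a_i=0$. Its unit increments have symbol $|1-e^{i\lambda}|^{2(1-\alpha)}e^{v(\lambda)}$, where
$$e^{v(\lambda)}=|1-e^{i\lambda}|^{2\alpha}\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2\alpha}.$$
This positive function is a smooth function plus a smooth multiple of $|1-e^{i\lambda}|^{2\alpha}$, so its Fourier coefficients are $O(|k|^{-1-2\alpha})$. By the weighted Wiener–Lévy theorem, $v$ satisfies the condition of (FH) for $1<p<2\alpha$.

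Let $\Gamma_k$ be the covariance determinant of $k$ consecutive increments of $B$ over steps $1/n$. Scaling gives, uniformly in $k\ge0$ and $n$,
$$\log\Gamma_k=k(v_0-2H\log n)+(\alpha-1)^2\log(k+1)+O(1). \tag{A.7}$$

*Step 2: a finite-range part.* We use a standard decomposition by scales. Choose a real, even, smooth $\psi$ supported in $(-\frac12,\frac12)$, with $\int\psi\ne0$ and $\int_0^\infty u^{2\alpha-1}\hat\psi(u)^2du=1$. Put
$$f(\omega)=\int_0^1u^{2\alpha-1}\hat\psi(u\omega)^2du .$$
Then $c(1+|\omega|)^{-2\alpha}\le f\le|\omega|^{-2\alpha}$, and $|\omega|^{-2\alpha}-f$ decreases rapidly at infinity. The inverse transform $K$ of $f$ is a covariance function supported in $[-1,1]$.

Let $B_0$ be stationary Gaussian with covariance $K$. Let $B_1$ be an independent Gaussian process with $B_1(0)=0$, stationary increments and spectral density $|\omega|^{-2\alpha}-f$. Then $B_0+B_1$ has the increments of $B$ in law, and $B_1$ is smooth in mean square.

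Let $P$ be $P_U$ or $P_V$, and let $K_P$ and $N_P$ be the covariance matrices of $B_0$ and $B_1$ on $P$. For $g$ in the Sobolev space $W^{2,2}(\mathbb R)$, Cauchy–Schwarz gives
$$g_P^{\mathsf T}K_P^{-1}g_P\le\frac1{2\pi}\int\frac{|\hat g|^2}{f}\le C\|g\|^2_{W^{2,2}} .$$
Fix a smooth, compactly supported $\chi$ equal to 1 on $[-1,1]$. Taking $g=\chi$ gives $\mathbf 1^{\mathsf T}K_P^{-1}\mathbf 1\le C$. Taking $g=\chi B_1$ and averaging gives $\operatorname{tr}(K_P^{-1}N_P)\le C$.

For a Gaussian vector with covariance $\Sigma$, the variance of one entry given all the differences is $1/(\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1)$. Hence, with $c$ independent of $n$,
$$\det K_P\ge e^{-\operatorname{tr}(K_P^{-1}N_P)}\det(K_P+N_P)=\frac{e^{-\operatorname{tr}(K_P^{-1}N_P)}\,\Gamma_{n-1}}{\mathbf 1^{\mathsf T}(K_P+N_P)^{-1}\mathbf 1}\ge c\,\Gamma_{n-1}. \tag{A.8}$$

*Step 3: comparison with $X$.* Fix $n$ and let $r/\ell\to\infty$. The error terms below are uniform in $S$, $x$ and $\rho$.

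Let $K^\delta$ be the convolution of $K$ with a smooth even probability density supported in $[-\delta,\delta]$, where $\delta<1$. For a unit vector $a$ indexed by $F$, put $g=\sum_{p\in F}a_pK^\delta(\cdot-p)$. Its support lies in $(-3,3)$. Since $f^2|\omega|^{2\alpha}\le f$,
$$\frac1{2\pi}\int|\hat g|^2|\omega|^{2\alpha}\le a^{\mathsf T}K_Fa.$$
Apply (A.2) with $h_u=R^{2H}g\{(u-x)/R\}$, and use (A.4). Uniformly in $a$,
$$R^{-2H}\operatorname{Var}(a\cdot X_{U\cup V}\mid X_S)\ge2a^{\mathsf T}K_F^\delta a-a^{\mathsf T}K_Fa-o(1).$$
As $\delta$ is arbitrary and $K_F$ is positive definite,
$$\operatorname{Cov}(X_{U\cup V}\mid X_S)\succeq\{1-o(1)\}R^{2H}K_F .$$
In the other direction, (A.3) and dominated convergence show that the covariance matrix of the $2n-1$ increments of $X$ on $U\cup V$ is at most $\{1+o(1)\}R^{2H}$ times that of $B$ on $F$.

In the determinant formula for mutual information, cancel the factor $\operatorname{Var}(X_x\mid X_S)$ to obtain
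$$e^{2I(U;V\mid S)}=\frac{\det\operatorname{Cov}(X_{U\setminus\{x\}}\mid X_x,X_S)\,\det\operatorname{Cov}(X_V\mid X_S)}{\det\operatorname{Cov}(X_{(U\cup V)\setminus\{x\}}\mid X_x,X_S)} .$$
The denominator is at most the covariance determinant of the increments. Schur complements preserve matrix inequalities, and the powers of $R$ cancel. For $r/\ell\ge A_n$, with $A_n$ large enough, (A.8) and (A.7) give
$$e^{2I(U;V\mid S)}\ge\frac{\det K_{P_U}\det K_{P_V}}{2K(0)\,\Gamma_{2n-1}}\ge c\,\frac{\Gamma_{n-1}^2}{\Gamma_{2n-1}}\ge c\,n^{2H+(\alpha-1)^2}=c\,n^{\alpha^2}.\qquad\square$$

### Loss of the labels

In this part constants may depend on $\rho$. The risk $e^*$ is unchanged by rescaling $\mu$, so we drop the factor $\ell$ from $b$ and have $b_0=1$. The standard estimates for binomial coefficients give, for $k\geq1$,
$$|b_k|\le Ck^{-1-\alpha},\qquad|c_k|\le Ck^{\alpha-1},\qquad|q_k|\le Ck^{-2-2H}.$$
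Let $Q_\tau=(q_{u-v})_{u,v\le\tau}$, and let $D_\tau$ be the product over coordinates of $(\det Q_\tau)^{1/2}$, with $D_0=1$. By (FH), $D_\tau\asymp(\tau+1)^\kappa$. Define
$$\Psi(\tau,\tau')=\sum_{j=1}^d\ \sum_{1\le u\le\min(\tau,\tau')}\ \sum_{v>\max(\tau,\tau')}q^{(j)}_{u-v}\,\mu_{uj}\mu_{vj}.$$

Let $\nu_\tau$ be the following law for $\mu$, with independent coordinates. In each coordinate, $(\mu_1,\dots,\mu_\tau)$ is $N(0,Q_\tau^{-1})$, and $(\mu_{\tau+k})_{k\ge1}$ is an independent draw from the prior. Then $\nu_\tau$ is invariant under $\iota_\tau$. Its density with respect to the prior is
$$\Lambda_\tau=D_\tau e^{\Psi(\tau,\tau)}. \tag{A.9}$$

To verify this in one coordinate, let $m$ be the restriction of $b*(\mu1_{[1,\tau]})$ to times after $\tau$. The density ratio for the first $\tau$ values is $(\det Q_\tau)^{1/2}e^{-|m|^2/2}$. Given these values, the later innovations $W_t=(b*\mu)_t$ are, under $\nu_\tau$, white noise shifted by $m$. The Cameron–Martin formula contributes $e^{\langle m,W\rangle-|m|^2/2}$. Finally, $\langle m,W-m\rangle=\Psi(\tau,\tau)$, the sums converging absolutely almost surely by the coefficient bounds.

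Since $\iota_\tau$ reverses the sign of $\Psi(\tau,\tau)$, (A.9) gives $R_\tau=e^{2\Psi(\tau,\tau)}$, and hence (3).

For $\tau\le\tau'$, the difference $\Psi(\tau',\tau')-\Psi(\tau,\tau')$ is $\Psi(\tau'-\tau,\tau'-\tau)$ evaluated at the sequence $(\mu_{\tau+k})_{k\ge1}$. Under $\nu_\tau$ that sequence has the prior law. We obtain the regeneration identity
$$\mathcal E\{\Lambda_\tau\Lambda_{\tau'}e^{-\Psi(\tau,\tau')}\}=D_{\tau'}/D_{\tau'-\tau}. \tag{A.10}$$

We also need two facts about covariances. Let $\Sigma$ be the prior covariance of one coordinate. For $k\le k'$,
$$|\Sigma_{kk'}|=\Big|\sum_{u=1}^kc_{k-u}c_{k'-u}\Big|\le C(kk')^H(k/k')^{1/2}. \tag{A.11}$$
This follows from the bound on $c_k$ when $k'\ge2k$, and from Cauchy–Schwarz otherwise.

Next, for $a$ supported in $[1,\tau]$, write $a\cdot\mu=\tilde a\cdot W$. Then $a\cdot h=\langle\tilde a,b*h\rangle$ and $h^{\mathsf T}Q_\tau h=|b*h|^2$. Thus $a^{\mathsf T}Q_\tau^{-1}a$ is the squared norm of the projection of $\tilde a$ on the first $\tau$ shifts of $b$. As $b(z)$ is outer, the shifts span a dense subspace by Beurling's theorem. Therefore
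$$a^{\mathsf T}Q_\tau^{-1}a\ \uparrow\ a^{\mathsf T}\Sigma a\qquad(\tau\to\infty). \tag{A.12}$$

**LEMMA 4.** *For each $\eta>0$ there is $C$ with the following property. For all $z\ge1$, $N\ge1$ and $\tau\in(N,2N]$, there is an $\iota_\tau$-invariant event $G_\tau$ such that $\nu_\tau(G_\tau^c)\le C/z$ and*
$$\mathcal E(\Lambda_\tau1_{G_\tau}\Lambda_{\tau'})\le Ce^z\Big(\frac N{1+|\tau-\tau'|}\Big)^{\kappa+\eta}\qquad\text{for all }\tau'\in(N,2N].$$

*Proof.* Let $G_\tau$ be the event that
$$|\Psi(\tau,\tau')|\le z+\eta\log\frac N{1+|\tau-\tau'|}\qquad\text{for all }\tau'\in(N,2N].$$
It is invariant because $\iota_\tau$ reverses the sign of each $\Psi(\tau,\tau')$. The moment bound follows from (A.10).

For the probability bound it suffices to treat one coordinate, with the thresholds divided by $d$. Under $\nu_\tau$, consider the array
$$q_{i+k-1}\,\mu_{\tau+1-i}\,\mu_{\tau+k},\qquad1\le i\le\tau,\quad k\ge1.$$
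Let $F_1,F_2,\dots$ be either its row sums, extended by zero, or its column sums. Then $\sum_{k>r}F_k$ is $\Psi(\tau,\tau-r)$ in the first case and $\Psi(\tau,\tau+r)$ in the second.

The two Gaussian sequences forming the array are independent. The matrix $Q_\tau^{-1}$ is invariant under time reversal and, by (A.12), dominated by $\Sigma$. The variance of any linear combination of entries is thus at most its value when both sequences have covariance $\Sigma$.

Put $a_k=k^{-1}\min(1,N/k)$. The $k$th row sum and the $k$th column sum of the array $(ii')^H(i+i')^{-2-2H}$, with $i\le\tau$ and $i'\ge1$, are both at most $Ca_k$. By (A.11), for every set $E$ of indices,
$$\mathcal E_{\nu_\tau}\Big(\sum_{k\in E}F_k\Big)^2\le C\sum_{k,k'\in E}a_ka_{k'}\Big\{\frac{\min(k,k')}{\max(k,k')}\Big\}^{1/2}\le C\sum_{k\in E}a_k .$$
The first inequality also gives $\|F_k\|_2\le Ca_k$.

For $2^p\le N$, put $x_p=\log(N/2^p)$ and
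$$\Theta_p=\Big|\sum_{k\ge2^p}F_k\Big|+\sum_{2^p\le k<2^{p+1}}|F_k|.$$
The $L^4$ norm of a bilinear form in two independent centred Gaussian sequences is at most $\sqrt3$ times its $L^2$ norm. Hence $\|\Theta_p\|_4\le C(1+x_p)^{1/2}$.

If $2^p\le r+1<2^{p+1}$ and $r+1\le N$, then $|\sum_{k>r}F_k|\le\Theta_p$, and the corresponding threshold is at least $c(z+x_p)$. Markov's inequality gives
$$\nu_\tau(G_\tau^c)\le C\sum_p\frac{(1+x_p)^2}{(z+x_p)^4}\le\frac Cz .\qquad\square$$

*Proof of Result 1.* Let $\hat Z_T$ be the Bayes rule defining $e^*(s,T)$. Let $g(\mu)$ be the average of $Z_T\hat Z_T$ over $Z$ with $\mu$ fixed. Then $|g|\le1$ and $\mathcal Eg=1-2e^*(s,T)$.

For $s\le\tau<T$, applying $\iota_\tau$ to both $\mu$ and $Z$ preserves the data and reverses $Z_T$. So $g\circ\iota_\tau=-g$, and $\mathcal E(g\Lambda_\tau1_G)=0$ for every $\iota_\tau$-invariant $G$. For any linear combination $M$ of such variables $\Lambda_\tau1_G$,
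$$1-2e^*(s,T)=\mathcal E\{g(1-M)\}\le\mathcal E|1-M|. \tag{A.13}$$

Let $M_N=N^{-1}\sum_{N<\tau\le2N}\Lambda_\tau$, and choose $\eta<1-\kappa$. By Lemma 4, for each $z$, $M_N$ is the sum of a variable with second moment at most $Ce^z$ and a nonnegative variable with mean at most $C/z$. The $M_N$ are therefore uniformly integrable.

By (A.12), each fixed finite-dimensional marginal of $\nu_\tau$ converges in total variation to that of the prior. Every bounded function of $\mu$ is a limit in probability of uniformly bounded functions of finitely many $\mu_t$. With uniform integrability, this shows that $M_N\to1$ weakly in $L^1$.

By Mazur's theorem, for each $\delta>0$ some finite convex combination $M$ of the $M_N$ with $N\ge s$ has $\mathcal E|1-M|<\delta$. For all large $T$, (A.13) gives $1-2e^*(s,T)<\delta$. $\square$

### Persistence of the labels

We return to the original scaling. Given a relabelling, call an interval $[u,v]\subset[1,T]$ *odd* if $\epsilon_u\ne\epsilon_v$. An *$r$-cell* is an interval $[ir,(i+1)r]$ with $i\ge1$. Disjoint $r$-cells are at distance at least $r$.

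Call an integer $r$ *$y$-good* if, for every $T$, every relabelling and every $m\ge1$, any $m$ disjoint $r$-cells in $[1,T]$ are all odd with probability at most $y^m$.

**LEMMA 5.** *Given $y>0$ and $A\ge1$, there is $\rho_0<1$ such that, for each $\rho\in[\rho_0,1)$, some $r\ge A\ell$ is $y$-good. If $\gamma>1$, one may take $\rho_0=0$.*

*Proof.* Let $r=Mw\ge A\ell$, with integers $M\ge2$ and $w\ge1$. An odd $r$-cell contains three consecutive multiples of $w$ on which $\epsilon$ is not constant. There are at most $6M$ choices of triple and signs.

Fix a choice in each cell, and add the triples one at a time to the sets $U,V$ of Lemma 1. In each triple, one point has a sign different from the other two. In any coordinate, its variance given the earlier triples is at least $cr^{2H}$, by Lemma 3(i). Given also the other two points, its variance is at most that of the second difference on the triple. Let $v_j$ bound the latter variance in coordinate $j$. By (A.1) and Lemma 1, $r$ is $y'$-good with
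$$y'=CM\prod_{j=1}^d\big(v_j\,r^{1-2\alpha_j}\big)^{1/2}.$$

Take $w=\lceil A\ell/M\rceil$. When $\ell$ is large in terms of $M$, Lemma 3(iii) gives $v_jr^{1-2\alpha_j}\le CA^2M^{-1-2\alpha_j}$. Hence $y'\le CA^dM^{1-d-\gamma}$. Choose $M$ to make this at most $y$, and then choose $\rho_0$.

If $\gamma>1$, take $w=1$ and $M=r$. Lemma 3(ii) gives $v_j\le C$, so $y'\le Cr^{1-\gamma}\to0$ for every $\rho$. $\square$

**LEMMA 6.** *Suppose $\kappa>1$ and $0<\eta<\beta$. There are an integer $L\ge4$ and constants $A\ge1$, $y>0$, $C\ge1$, not depending on $\rho$, with the following property. If $r\ge A\ell$ is $y$-good, then for every relabelling, every $k\ge0$ and any $m\ge1$ disjoint $rL^k$-cells, the leftmost beginning at $t$,*
$$P(\text{all }m\text{ cells are odd})\le C\,(rL^k/t)^{\beta-\eta}\,\big(2L^{-k(\beta-\eta)}\big)^m .$$

*Proof.* Take $A=\max(1,A_1,\dots,A_L)$ from Lemma 2, with $L$ and $y$ to be chosen below. Put $r_i=rL^i$, and say that an $r_i$-cell has level $i$.

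*Step 1: a forest of odd cells.* An odd cell of level $i+1$ contains an odd number of odd cells of level $i$. If there is just one, make it the only child. Otherwise there are at least three, and we take as children the first and the last, which are disjoint.

Starting from the $m$ given cells, continue to level 0. In the resulting forest, cells of the same level are disjoint. For a possible forest $\mathcal F$, let $E_{\mathcal F}$ be the event that all roots are odd and the construction yields $\mathcal F$. If $\mathcal F$ has $n(\mathcal F)$ leaves, goodness gives
$$P(E_{\mathcal F})\le y^{n(\mathcal F)}. \tag{A.14}$$

*Step 2: the information in a forest.* Fix the sign at the left end of each root, in one of $2^m$ ways. On $E_{\mathcal F}$, this determines $\epsilon$ at the endpoints of every cell of $\mathcal F$. It also determines $\epsilon$ at all multiples of $r_i$ in any level-$(i+1)$ cell of $\mathcal F$ with one child. We place some of these points in $U$ or $V$ according to their signs, and bound $I(U;V)$ from below.

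First place the endpoints of the leftmost root. By (A.6), they contribute at least $\gamma\log(t/r_k)-C$. Add the endpoints of the other roots, and then process the cells level by level from the top.

When a cell $[x_-,x_+]$ of level $i+1$ is processed, its endpoints have been placed. Every other placed point is a multiple of $r_{i+1}$ outside the cell, or lies in another cell of $\mathcal F$ of the same level. Such a point is at distance at least $r_{i+1}$ from $[x_-,x_+]$.

If the cell has two children, add their endpoints. The information does not decrease.

Suppose instead that it has one child $[x,x+r_i]$. Let $p\le(L-1)/2$ be the number of level-$i$ cells between the child and the nearer end of its parent. We describe the case in which that end is $x_-$ and $x_-\in U$; the other cases are symmetric.

- If $p\ge3$, add the two sets $U',V'$ of Lemma 2, with spacing $r_i$ and $n=\lfloor p/3\rfloor$. The interval $(x-3nr_i,x+3nr_i)$ lies inside the parent and contains no earlier point.
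- If $p<3$, add $U'=\{x\}\setminus\{x_-\}$ and $V'=\{x+r_i\}$.

By Lemma 2 in the first case, and trivially in the second,
$$I(U';V'\mid U\cup V)\ge\kappa\log(p+1)-C.$$
The point $x+r_i\in V'$ is at distance $(p+1)r_i$ from $x_-\in U$, and at distance at least $r_{i+1}/4\ge\ell$ from $V$. By (A.5),
$$I(U;V'\mid V)\ge\gamma\log\{L/(p+1)\}-C.$$

Now (A.1) and Lemma 1 give
$$P(E_{\mathcal F})\le C\,2^m(r_k/t)^\gamma\prod w(p),\qquad w(p)=C_0L^{-\gamma}(p+1)^{\gamma-\kappa}. \tag{A.15}$$
The product runs over the cells with one child, and $C_0\ge1$ does not depend on $L$.

*Step 3: summation.* Put $\theta=\eta/(2\kappa)$. Since $\kappa\ge\gamma$, we have $w(p)\ge L^{-\kappa}$. Summing over the $L$ positions of an only child,
$$\sum w(p)^{1-\theta}\le L^{\eta/2}\sum w(p)\le CL^{-\beta+\eta/2}\log L.$$
Choose $L$ so that the right side is at most $\frac12L^{-(\beta-\eta)}$. Then define $y$ by $L^2y^\theta=\frac12L^{-(\beta-\eta)}$.

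Let $u_i$ be the sum of $y^{\theta n(\mathcal T)}\prod w(p)^{1-\theta}$ over all trees $\mathcal T$ with a given root of level $i$. Then $u_0=y^\theta$ and
$$u_{i+1}\le\tfrac12L^{-(\beta-\eta)}u_i+L^2u_i^2 .$$
By induction, $u_i\le y^\theta L^{-i(\beta-\eta)}$.

Raise (A.14) to the power $\theta$ and (A.15) to the power $1-\theta$, multiply, and sum over forests. The required probability is at most $C(r_k/t)^{(1-\theta)\gamma}(2u_k)^m$. Since $r_k\le t$ and $(1-\theta)\gamma\ge\beta-\eta$, the lemma follows. $\square$

*Proof of Result 2.* Take $A$ and $y$ from Lemma 6 with $\eta=\beta/2$, and take the corresponding $\rho_0$ from Lemma 5. Fix $\rho\in[\rho_0,1)$. Lemma 6 shows that, for every $y'>0$, there are arbitrarily large $y'$-good integers. For this same $\rho$, the hypothesis of Lemma 6 can therefore be met for every $\eta\in(0,\beta)$.

Fix such an $\eta$, with its $r$ and $L$. Constants may now depend on $\rho$ and $\eta$. Taking $m=1$, a cell of any level beginning at $t$ is odd with probability at most $Ct^{-(\beta-\eta)}$.

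For $s\ge\max(r,2)$, divide $[s,T]$ into the maximal cells that it contains and at most two intervals shorter than $r$. There are at most $2L$ maximal cells of each level $k$, and each begins at or after $\max(s,rL^k)$. By Lemma 1 and (A.6), each short interval is odd with probability at most $Cs^{-\gamma}$. If $\epsilon_s\ne\epsilon_T$, some piece is odd. Hence (4) gives, uniformly in $T$,
$$e(s,T)\le Cs^{-\gamma}+C\sum_{k\ge0}\max(s,rL^k)^{-(\beta-\eta)}\le Cs^{-(\beta-\eta)}\log s .$$

It remains to bound $e^*$ from below. First let $T>2s$. Apply Lemma 4 with $N=s$ and with $z$ fixed so that $\nu_\tau(G_\tau)\ge\frac12$. For $M=\delta\sum_{s<\tau\le2s}\Lambda_\tau1_{G_\tau}$ with $\delta>0$, we have
$$\mathcal EM\ge\delta s/2,\qquad\mathcal EM^2\le C\delta^2s^{1+\kappa+\eta},$$
because $\kappa+\eta>1$. Insert $|1-M|\le1-M+M^2/2$ in (A.13), and take $\delta$ to be a small multiple of $s^{-\kappa-\eta}$. This gives
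$$e^*(s,T)\ge cs^{1-\kappa-\eta}.$$

Next let $T=s+1$, and reveal in addition every $\mu_t$ and $Z_t$ with $t\ne T$. In each coordinate,
$$\zeta=\sum_tq_{T-t}\mu_t=\sum_{u\ge T}b_{u-T}W_u$$
has variance $q_0$ and is independent of the revealed values. Moreover, $m=\mu_T-\zeta/q_0$ is a function of them. So $\mu_T$ is conditionally $N(m,1/q_0)$, where $m$ is centred normal with variance at most $CT^{2H}$.

With probability at least $cT^{-\gamma}$, every coordinate has $|m|\le1$. On that event, the conditional error in guessing $Z_T$ from $Z_T\mu_T$ is bounded below by a positive constant. Thus $e^*(s,s+1)\ge cs^{-\gamma}$.

Combining the bounds, for all large $s$,
$$cs^{-\beta-\eta}\le\sup_{T>s}e^*(s,T)\le\sup_{T>s}e(s,T)\le Cs^{-\beta+\eta}\log s .$$
Since $\eta$ is arbitrary, the result follows. $\square$
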